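# The Price of Belief-Independent Sensing in Simultaneous Perception-Action Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the simultaneous perception-action design (SPADE) framework of Hibbard, Tanaka and Topcu, an agent pays for directed information and may use a different sensor at every belief. A physical agent has only so many sensors. We study the price of this restriction. We allow $K$ memoryless sensors per time step, designed for the problem at hand, and an action unit with unlimited memory. The price is the extra cost in nats per step, in the worst case over discounted Markov decision processes with $n$ states and arbitrary finite action sets. For $K\le n^{1/4}$, we show that it equals $\frac12\log(n/K)$ up to $O(\log\log n)$. In particular, we construct a problem with zero-one costs on which a belief-dependent sensor pays $O(\log\log n)$ per step, while every belief-independent sensor pays $\frac12\log n-O(\log\log n)$. To bring the price down to $\epsilon$, where $\log\log n\ll\epsilon\ll\log n$, the necessary and sufficient number of sensors satisfies $\log K=(1+o(1))(\log n)^2/(8\epsilon)$.

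*Key words:* Perception and sensing; Planning; Directed information; Lower bounds.

## 1 Introduction

An animal can turn its head and refocus its eyes, but it cannot grow a new eye each time its expectations change. Engineered systems are limited in the same way. A planner may hold a detailed belief about its surroundings, yet its hardware accepts only a short command that selects an operating mode.

The SPADE framework of Hibbard et al. (2021) has no such limit. The action unit sends its whole belief to the perception unit, which responds with a sensor tailored to that belief. This is one of the features that separate SPADE from a partially observable Markov decision process (POMDP), and the method of invariant finite belief sets depends on it. The authors note in their Remark 2 that restricting the agent to finitely many sensors gives back a POMDP. They leave open how to choose those sensors, and they list the physical realization of their strategies as future work. We ask how well the best choice can do.

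In the linear-quadratic-Gaussian setting nothing is lost, because the optimal sensor of Tanaka et al. (2018) is computed offline and ignores the belief. With $n$ states, observing the state exactly loses at most $\log n$ nats per step. To our knowledge, no better general upper bound and no lower bound have been given. Existing results concern other constraints. Shafieepoorfard et al. (2016) optimize memoryless sensors under a mutual information constraint. Bhargav et al. (2024) study the complexity of selecting from a given list of sensors. Kutay et al. (2026) bound the loss due to limited controller memory when the sensor is fixed. Atay et al. (2026) show that directed information is achievable as a bit rate up to a logarithmic term, using an encoder that knows all past messages.

The closest static question is the rate loss in the problem of Wyner and Ziv (1976), where the encoder does not see the decoder's side information. Zamir (1996) bounds this loss by letting the encoder use a test channel that ignores the side information, and our first upper bound follows the same plan. Our lower bound faces an obstacle that the static problem does not have. The side information is produced by the agent's own actions, so the agent may steer toward beliefs that its sensors serve well.

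We first show that one belief-independent sensor always comes within $\frac12\log n$ nats per step of the SPADE optimum. The sensor replaces the belief that it cannot see by a random guess drawn from the true state. We then extend this construction to $K$ sensors, using the Poisson functional representation of Li and El Gamal (2018).

Our main result is an example showing that, for every integer $j\ge1$, the worst-case price of $K$ sensors is at least

$$\frac1{2j}\Big(\log n-\frac{\log K}{j}\Big)-O(\log\log n).$$

This matches our upper bounds at both ends. For $K\le n^{1/4}$, each bit sent to the perception unit saves half a bit of perception. For $K=n^\kappa$ with large $\kappa$, the price is asymptotic to $(\log n)/(8\kappa)$. Hence no library of polynomially many sensors makes the worst-case price $o(\log n)$, even if the resulting POMDP is solved exactly.

## 2 Notation

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $(x)_+=\max\{x,0\}$. Random variables are written in bold, except those denoted by Greek letters. Throughout, $n\ge3$,

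$$N=\log n,\qquad \Lambda=\log K,$$

and the constants in $O(\cdot)$ are absolute. We use two standard facts, along with their conditional versions.

**(F1)** Suppose that $\mathbf v$ is a function of $\mathbf h$, and that the law of $\mathbf z$ given $(\mathbf s,\mathbf h)$ depends only on $(\mathbf s,\mathbf v)$. Then $I(\mathbf s;\mathbf z|\mathbf h)\le I(\mathbf s,\mathbf h;\mathbf z|\mathbf v)=I(\mathbf s;\mathbf z|\mathbf v)$.

**(F2)** If $q\ge0$ has total mass at most one, then $H(\mathbf x)\le\mathbb E\log(1/q(\mathbf x))$. For $\mathbf i\in[n]$, the choice $q(i)=1/(i(1+N))$ gives $H(\mathbf i)\le\mathbb E\log\mathbf i+\log(1+N)$.

## 3 Perception-Action Design with Finitely Many Sensors

### 3.1 Perception Model

A *problem* consists of a state set $S$ with $|S|\le n$, a finite action set $A$, transition probabilities $T(s'|a,s)$, costs $C(s,a)\ge0$, an initial belief $b_1$, a discount factor $\gamma\in[0,1)$ and an information weight $\beta>0$. A *sensor* is a channel from $S$ to a countable alphabet.

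Let $h_t=z_{1:t}$ denote the history of observations. A *strategy* assigns a sensor $\mathcal P_t(\cdot\,|\,\cdot,h_{t-1})$ to each $h_{t-1}$ and an action $a(h_t)$ to each $h_t$. Its cost is

$$J=\sum_{t\ge1}\gamma^{t-1}\big(\mathbb E\,C(\mathbf s_t,\mathbf a_t)+\beta R_t\big),\qquad R_t=I(\mathbf s_t;\mathbf z_t|\mathbf h_{t-1}).$$

The infimum $J^*$ of this cost is the SPADE value $V^*(b_1)$ of Hibbard et al. (2021). We write $b^{h_{t-1}}$ and $\hat b^{h_t}$ for the prior and posterior beliefs about $\mathbf s_t$.

### 3.2 Main Problem

A strategy *uses $K$ sensors* if, for each $t$, the channel $\mathcal P_t(\cdot\,|\,\cdot,h_{t-1})$ takes at most $K$ different values as $h_{t-1}$ varies. Equivalently, the perception unit has a clock but no memory, and the action unit sends it one of $K$ commands per step. For $K=1$, sensing is belief-independent.

Let $J_K$ be the infimum of the cost over such strategies. The *price* of $K$ sensors in a given problem, and its worst-case value, are

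$$\pi_K=\frac{1-\gamma}{\beta}\,(J_K-J^*),\qquad \Pi(n,K)=\sup\pi_K,$$

where the supremum is over all problems with at most $n$ states.

We may let the two units share a random seed $\omega$ and condition the information cost on it. The cost is then an average over the strategies obtained by fixing $\omega$, and one of them does at least as well as the average.

**Remark 1.** Allowing the sensors to change with time strengthens our lower bounds. It matters little for the upper bounds when $\gamma$ is fixed. After time $t_0$, the agent can observe the state exactly and follow an optimal policy of the fully observed process. It then needs only $Kt_0+1$ sensors in total, and the price rises by at most $\gamma^{t_0}N$.

## 4 Method of Resampled Histories

### 4.1 Simulating a Reference Strategy

Fix a *reference* strategy, with histories $\mathbf h_t$ and information costs $R_t$. A second strategy *simulates* it if the following hold.

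- Its observation at time $t$ is a reference history $\mathbf v_t$ of length $t$, and its action is $a(\mathbf v_t)$.
- Its sensor at time $t$ is selected from $\mathbf v_{t-1}$ and the seed, where $\mathbf v_0$ is the empty history.
- Averaged over the seed, $(\mathbf s_t,\mathbf v_t)$ has the law of $(\mathbf s_t,\mathbf h_t)$ under the reference.

The history $\mathbf v_t$ need not extend $\mathbf v_{t-1}$. The last condition implies that $(\mathbf s_{t+1},\mathbf v_t)$ has the law of $(\mathbf s_{t+1},\mathbf h_t)$, and that the two strategies have equal environmental costs. By (F1), the simulation's extra information at time $t$ is at most

$$\delta_t=I(\mathbf s_t;\mathbf v_t|\mathbf v_{t-1},\omega)-R_t .$$

We bound $\delta_t$ with three lemmas.

**Lemma 1.** *Let $(\mathbf s,\mathbf v)$ be a pair with $\mathbf s\in S$. Given $\mathbf s$, let $\tilde{\mathbf v}$ be an independent copy of $\mathbf v$. Let $\mathbf z$ be drawn from a channel that depends only on $(\mathbf s,\tilde{\mathbf v})$. Then*

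$$I(\mathbf s;\tilde{\mathbf v},\mathbf z|\mathbf v)\le I(\mathbf s;\mathbf z|\tilde{\mathbf v})+\min\{H(\mathbf v),N/2\}.$$

**Proof:** By the chain rule and (F1), the left side is at most $I(\mathbf s;\tilde{\mathbf v}|\mathbf v)+I(\mathbf s;\mathbf z|\tilde{\mathbf v})$. The first term is at most $H(\mathbf s|\mathbf v)$. By (F1), it is also at most $I(\mathbf s;\tilde{\mathbf v})=I(\mathbf s;\mathbf v)\le H(\mathbf v)$. Finally, $H(\mathbf s|\mathbf v)+I(\mathbf s;\mathbf v)\le N$, so the smaller of these two quantities is at most $N/2$. $\Box$

The next lemma is the representation of Li and El Gamal (2018), in the pointwise form used by Li and Anantharam (2021).

**Lemma 2.** *Let $(\mathbf s,\mathbf v)$ be a pair with $\mathbf s\in S$ and $\mathbf v$ countably valued. There are a seed $\omega$ independent of $\mathbf s$ and a map $\phi$ such that the pair can be realized with $\mathbf v=\phi(\mathbf s,\omega)$ and*

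$$H(\mathbf v|\omega)\le I(\mathbf s;\mathbf v)+\log(2+2N). \tag{1}$$

*For each $\omega$, the at most $n$ values of $\phi(\cdot,\omega)$ can be indexed by $1,2,\dots$ so that the index $\mathbf i$ of $\mathbf v$ satisfies*

$$\mathbb E\big(\log\mathbf i-(N-\mathbf y)\big)_+\le1,\qquad\text{where }\ \mathbf y=\min\Big\{N,\ \log\frac1{\Pr(\mathbf s|\mathbf v)}\Big\}. \tag{2}$$

**Proof:** See Appendix A. $\Box$

Applying Lemma 2 at every stage, as in Atay et al. (2026), removes the noise from the sensors.

**Lemma 3.** *For every strategy, there is one with deterministic sensors whose cost is larger by at most $\beta\log(2+2N)/(1-\gamma)$.*

**Proof:** See Appendix A. $\Box$

### 4.2 One Sensor

**Theorem 1.** *The following hold in every problem.*

*(a) $\pi_1\le\gamma N/2$.*

*(b) The infimum of the cost over strategies that use a single time-invariant sensor is at most $J^*+\beta N/(2(1-\gamma))$.*

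**Proof:** (a) Take any reference. At time $t$, the sensor draws $\tilde{\mathbf v}$ from the reference law of $\mathbf h_{t-1}$ given $\mathbf s_t$. It then draws $\mathbf z$ from $\mathcal P_t(\cdot\,|\mathbf s_t,\tilde{\mathbf v})$ and outputs $\mathbf v_t=(\tilde{\mathbf v},\mathbf z)$. By induction, this simulates the reference. Lemma 1 gives $\delta_t\le N/2$, and $\delta_1=0$. Summing with weights $(1-\gamma)\gamma^{t-1}$ proves (a).

(b) Let $\tau$ be an independent time with $\Pr(\tau=t)=(1-\gamma)\gamma^{t-1}$. Use the sensor $Q(v|s)=\Pr(\mathbf h_\tau=v\,|\,\mathbf s_\tau=s)$ at every step, and take the action $a(v)$. Put $P(s'|s)=\sum_vQ(v|s)T(s'|a(v),s)$.

Under both this strategy and the reference, the law $\mu$ of $\mathbf s_\tau$ solves $\mu=(1-\gamma)b_1+\gamma\mu P$, which has a unique solution. Hence $(\mathbf s_\tau,\mathbf v_\tau)$ has the law of $(\mathbf s_\tau,\mathbf h_\tau)$, and the environmental costs agree. Given $\tau>1$, the time $\tau-1$ has the law of $\tau$. Therefore $(\mathbf s_\tau,\mathbf v_{\tau-1})$ also has the law of $(\mathbf s_\tau,\mathbf h_{\tau-1})$.

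Given $\mathbf s_\tau$, the output $\mathbf v_\tau$ thus consists of an independent copy of $\mathbf v_{\tau-1}$ followed by a reference observation. By (F1) and Lemma 1,

$$I(\mathbf s_\tau;\mathbf v_\tau|\tau,\mathbf v_{1:\tau-1})\le I(\mathbf s_\tau;\mathbf v_\tau|\mathbf v_{\tau-1})\le I(\mathbf s_\tau;\mathbf z_\tau|\mathbf h_{\tau-1})+N/2 .$$

The first and last mutual informations are $1-\gamma$ times the discounted information costs of the two strategies. $\Box$

### 4.3 Small Libraries

With $K$ sensors, the action unit can send part of the index of its history. Histories with diffuse posteriors have small indices and are cheap to send. Histories with concentrated posteriors are cheap to resample. The next proof balances these two costs over pairs of steps.

**Theorem 2.** *If $K\le n^{1/4}$, then $\Pi(n,K)\le\frac12(N-\Lambda)+O(\log N)$.*

**Proof:** By Theorem 1, assume $K\ge2$. By Lemma 3, we may take a nearly optimal reference with deterministic sensors. The simulation alternates between two kinds of step.

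*Restart at time $t$.* A single sensor outputs $\mathbf v_t=\phi(\mathbf s_t,\omega_t)$, where Lemma 2 is applied to $(\mathbf s_t,\mathbf h_t)$ with a fresh seed. Let $\mathbf i$ be the index of $\mathbf v_t$. Using the reference beliefs, put

$$\mathbf x=\log\frac1{b^{\mathbf v_{t-1}}(\mathbf s_t)},\qquad \mathbf y=\min\Big\{N,\ \log\frac1{\hat b^{\mathbf v_t}(\mathbf s_t)}\Big\}.$$

Given $(\mathbf v_{t-1},\omega)$, apply (F2) with $q$ equal to the average of two mass functions. The first is the image of $b^{\mathbf v_{t-1}}$ under $\phi(\cdot,\omega_t)$. The second gives mass $1/(i(1+N))$ to the value with index $i$. Together with (2), this yields

$$H(\mathbf v_t|\mathbf v_{t-1},\omega)\le\mathbb E\min\{\mathbf x,\log\mathbf i\}+O(\log N)\le\mathbb E\min\{\mathbf x,N-\mathbf y\}+O(\log N).$$

We have $\min\{\mathbf x,N-\mathbf y\}=\mathbf x-\mathbf y+\min\{\mathbf y,N-\mathbf x\}$. Also $\mathbb E[\mathbf x-\mathbf y]\le R_t+1$, because the truncation at $N$ lowers the mean of $\mathbf y$ by at most $\mathbb E[1/(n\hat b^{\mathbf v_t}(\mathbf s_t))]\le1$.

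Given $\mathbf s_t$, the variables $\mathbf x$ and $\mathbf y$ are independent. Moreover, $\mathbf x$ stochastically dominates $\mathbf y$ given $\mathbf s_t$, since a deterministic reference sensor never lowers the probability of the true state. Let $\mathbf y'$ be an independent copy of $\mathbf y$ given $\mathbf s_t$. Then

$$\delta_t\le\mathbb E\min\{\mathbf y,N-\mathbf y'\}+O(\log N). \tag{3}$$

*Relay at time $t+1$.* The action unit sends $\mathbf k=\mathbf i\bmod(K-1)$ if $\mathbf i\le(K-1)\sqrt n$, and $\mathbf k=*$ otherwise. Sensor $\mathbf k$ draws $\tilde{\mathbf v}$ from the conditional law of $\mathbf v_t$ given $(\mathbf s_{t+1},\mathbf k,\omega)$. It appends the reference observation $\mathbf z$ for $(\mathbf s_{t+1},\tilde{\mathbf v})$ and outputs the result. This preserves the simulation.

Apply Lemma 1 for each value of $(\mathbf k,\omega)$. By (F1), $I(\mathbf s_{t+1};\mathbf z|\tilde{\mathbf v},\mathbf k,\omega)\le R_{t+1}$. When $\mathbf k=*$, use the bound $N/2$. Otherwise $\mathbf v_t$ is determined by $\lceil\mathbf i/(K-1)\rceil$, and we bound its entropy by (F2). The two cases give

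$$\delta_{t+1}\le\mathbb E\min\{(\log\mathbf i-\Lambda)_+,\,N/2\}+O(\log N).$$

With $f(y)=\min\{(N-\Lambda-y)_+,\,N/2\}$, inequality (2) then yields

$$\delta_{t+1}\le\mathbb Ef(\mathbf y)+O(\log N). \tag{4}$$

*Combining the steps.* For $y,y'\in[0,N]$,

$$\min\{y,N-y'\}+\min\{y',N-y\}=N-|N-y-y'|,$$

$$f(y)+f(y')\le N-2\Lambda+|N-y-y'|.$$

To check the inequality, suppose first that both terms on its left are positive. Their sum is then at most $2N-2\Lambda-y-y'$. Otherwise their sum is at most $N/2$, and $N/2\le N-2\Lambda$ because $K\le n^{1/4}$.

Since $(\mathbf y,\mathbf y')$ is exchangeable, the two nonnegative expectations in (3) and (4) sum to at most $N-\Lambda$. Thus $\delta_t+\gamma\delta_{t+1}\le N-\Lambda+O(\log N)$.

Finally, let a fair coin in the seed decide whether restarts occur at odd or at even times. In the second case, time 1 uses the reference sensor. Averaging over the coin proves the theorem. $\Box$

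### 4.4 Large Libraries

When $K$ is much larger than $n$, the action unit can name its history exactly, provided that the set of histories in use is pruned from time to time. We choose the pruning times with a randomly shifted grid.

**Theorem 3.** *If $\Lambda>N+1$, then*

$$\Pi(n,K)\le\frac{(N+1)^2}{8(\Lambda-N-1)}+O(\log N).$$

**Proof:** Again take a nearly optimal reference with deterministic sensors. Put $\mathbf r_t=\log(1/\Pr(\mathbf h_t|\mathbf h_{t-1}))$, so that $R_t=\mathbb E\mathbf r_t$. Let

$$\ell(h_t)=t+\log(1/\Pr(h_t)),\qquad F=\Lambda-N-1,$$

and include in the seed a shift $\theta$ that is uniform on $[0,F)$. Call $h_t$ a *checkpoint* if the interval $(\ell(h_{t-1}),\ell(h_t)]$ meets $\theta+F\mathbb Z$. The empty history is also a checkpoint. Fix $\theta$ for now.

At time $t$, the sensor is told $\mathbf v_{t-1}$ and extends it by the reference observation. Let $\mathbf c$ indicate that the extension is a checkpoint. If $\mathbf c=0$, the sensor outputs the extension. If $\mathbf c=1$, it outputs $\phi(\mathbf s_t,\omega_t)$. Here Lemma 2 is applied, with a fresh seed, to the law of $(\mathbf s_t,\mathbf h_t)$ conditioned on $\mathbf h_t$ being a checkpoint. This simulates the reference.

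*Number of sensors.* Fix the seed. The history $\mathbf v_t$ extends the last checkpoint $v'$ that was output, at some time $\sigma\le t$. For each $\sigma$, there are at most $n$ possibilities for $v'$. No grid point has been crossed since, so $\ell(\mathbf v_t)-\ell(v')<F$. That is, $\Pr(\mathbf v_t|v')>e^{t-\sigma-F}$. Hence $\mathbf v_t$ takes at most $n\sum_{\sigma\le t}e^{F-(t-\sigma)}\le2ne^F\le K$ values.

*Information.* We have $H(\mathbf v_t|\mathbf v_{t-1},\omega)\le\log2+H(\mathbf v_t|\mathbf v_{t-1},\omega,\mathbf c)$. By (F2), the event $\mathbf c=0$ contributes at most $\mathbb E[\mathbf r_t1_{\mathbf c=0}]$ to the last term.

Given $\mathbf c=1$, the conditional entropy of $\mathbf v_t$ is at most $H(\mathbf s_t|\mathbf h_{t-1},\mathbf c=1)$. By (1), it is also at most $I(\mathbf s_t;\mathbf h_t|\mathbf c=1)+O(\log N)$. Apart from the error term, these two bounds sum to

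$$H(\mathbf s_t|\mathbf c=1)+I(\mathbf s_t;\mathbf h_t|\mathbf h_{t-1},\mathbf c=1)\le N+\mathbb E[\mathbf r_t|\mathbf c=1].$$

Using their average and subtracting $R_t$ gives

$$\delta_t\le\tfrac12\mathbb E[(N-\mathbf r_t)1_{\mathbf c=1}]+O(\log N).$$

Now average over $\theta$. A given reference history is a checkpoint with probability at most $(r_t+1)/F$. Since $(r+1)(N-r)_+\le(N+1)^2/4$ for $r\ge0$, the theorem follows. $\Box$

## 5 Example: A Tree of Safe Sets

We now construct problems that match these bounds. In each step, the agent knows a set of $m$ possible states, divided into $\lambda$ parts, and it must name the part that contains the state. A sensor tailored to this set costs at most $\log\lambda$.

Each such step multiplies by about $\lambda$ the number of sets in play that contain a given state. After $j$ steps this number exceeds $K$, so one sensor must serve many sets at once. Their divisions are unrelated, and the sensor can serve them only by nearly revealing the state, at a cost of about $\log m$.

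### 5.1 Construction

Let $n$ be large, and fix integers $1\le j\le L\le N$. Set

$$W=N^3,\qquad \rho=N^{-5},\qquad \lambda=\lceil3N^7K^{1/j}\rceil,\qquad d=\lfloor\sqrt{n/\lambda}\rfloor,\qquad m=\lambda d.$$

Assume for now that $d\ge W$. Let $S=[m]\times[d]$, so that $|S|=m^2/\lambda\le n$.

Take a tree of depth $L$ whose root $o$ has $m$ children and whose other non-leaf nodes have $\lambda$ children each. We call the latter nodes *inner*. The actions are the nodes other than $o$, so $|A|\le2n^L$.

Each action $a$ has a *safe set* $D_a\subseteq S$. The safe sets of the children of $o$ are the $m$ sets $\{x\}\times[d]$, which partition $U_o=S$. Each inner node $u$ has a set $U_u\subseteq S$ of size $m$, which is partitioned by the safe sets of its children. For $X\subseteq S$ and inner $u$, define

$$g_u(X)=\Big(\max_{a\text{ child of }u}|X\cap D_a|-\frac2\lambda|X\cap U_u|-W\Big)_+ .$$

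This measures how much $X$ favors one part of $U_u$.

**Lemma 4.** *The sets can be chosen so that:*

*(i) $|D_a|\le3d$ for every action $a$;*

*(ii) $|D_a\cap U_u|\le W$ whenever $u$ is inner and $a$ is not a child of $u$;*

*(iii) $\sum_{u\text{ inner}}g_u(X)\le W|X|$ for every $X\subseteq S$.*

**Proof:** See Appendix B. $\Box$

The initial state is uniform on $S$. After action $a$, the next state is uniform on $U_a$ if $a$ is inner, and uniform on $S$ if $a$ is a leaf. The cost $C(s,a)$ is $0$ if $s\in D_a$ and $1$ otherwise, and $\beta=1/((L+1)N)$.

Put $\mathbf u_1=o$. Let $\mathbf u_{t+1}=\mathbf a_t$ if this action is inner, and $\mathbf u_{t+1}=o$ otherwise. Given all earlier states and observations, $\mathbf s_t$ is uniform on $U_{\mathbf u_t}$.

A belief-dependent sensor can report the child of $\mathbf u_t$ whose safe set contains $\mathbf s_t$, and the agent can take that action. This incurs no environmental cost. Its information cost is $\log m$ at times $1,L+1,2L+1,\dots$, and at most $\log\lambda$ at all other times. Since $(1-\gamma)/(1-\gamma^L)\le1-\gamma+1/L$,

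$$\frac{1-\gamma}\beta J^*\le\log\lambda+\Big(1-\gamma+\frac1L\Big)\log d. \tag{5}$$

### 5.2 Lower Bound

For any strategy, define the events

$$\mathcal E_t=\{\mathbf s_t\notin D_{\mathbf a_t}\},\qquad \mathcal G_t=\{\mathbf u_t=o\}\cup\{\hat b^{\mathbf h_t}(\mathbf s_t)>\rho\}.$$

On $\mathcal E_t$ the agent errs. On $\mathcal G_t$ it either starts from the uniform prior on $S$ or nearly learns the state. The next lemma says that an agent with $K$ sensors that avoids errors must go through $\mathcal G_t$ at least once in every $j$ steps.

**Lemma 5.** *For every strategy that uses $K$ sensors and every $t\ge j$,*

$$\sum_{i=t-j+1}^t\Pr(\mathcal G_i)+\sum_{i=\max\{1,t-L+1\}}^t\Pr(\mathcal E_i)\ge1-\frac4N.$$

**Proof:** See Appendix B. $\Box$

**Theorem 4.** *The following bounds are attained by problems with costs in $\{0,1\}$.*

*(a) For all integers $K,j\ge1$, $\ \Pi(n,K)\ge\frac1{2j}(N-\Lambda/j)-O(\log N)$.*

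*(b) For every $\gamma$, some problem with discount factor $\gamma$ has $\pi_1\ge\gamma N/2-O(\log N)$.*

*(c) Some problem has $(1-\gamma)J^*/\beta=O(\log N)$ and $(1-\gamma)J_1/\beta\ge N/2-O(\log N)$.*

**Proof:** Take any strategy that uses $K$ sensors in the problem above. Its prior entropy is

$$H(\mathbf s_t|\mathbf h_{t-1})=\log m+\Pr(\mathbf u_t=o)\log d.$$

Given $\mathbf h_t$, classify the state by the first of three sets that contains it: the states with posterior probability above $\rho$, the set $D_{\mathbf a_t}$, and $S$. These have at most $1/\rho$, $3d$ and $n$ elements. Hence

$$H(\mathbf s_t|\mathbf h_t)\le\log3+\log\frac1\rho+\Pr\big(\hat b^{\mathbf h_t}(\mathbf s_t)\le\rho\big)\log(3d)+N\Pr(\mathcal E_t).$$

Subtracting gives $R_t\ge\log\lambda+\Pr(\mathcal G_t)\log d-N\Pr(\mathcal E_t)-O(\log N)$. The environmental cost at time $t$ is $\beta(L+1)N\Pr(\mathcal E_t)$, and $N\ge(\log d)/j$. The total cost at time $t$, divided by $\beta$, is therefore at least

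$$\log\lambda+\frac{\log d}j\big(j\Pr(\mathcal G_t)+L\Pr(\mathcal E_t)\big)-O(\log N).$$

Multiply Lemma 5 by $\gamma^{t-1}$ and sum over $t\ge j$. Since $\gamma^{t-1}\le\gamma^{i-1}$ for $i\le t$,

$$\sum_{t\ge1}\gamma^{t-1}\big(j\Pr(\mathcal G_t)+L\Pr(\mathcal E_t)\big)\ge\Big(1-\frac4N\Big)\frac{\gamma^{j-1}}{1-\gamma}.$$

It follows that

$$\frac{1-\gamma}\beta J_K\ge\log\lambda+\frac{\gamma^{j-1}}j\log d-O(\log N). \tag{6}$$

Together with (5), this gives

$$\pi_K\ge\Big(\frac{\gamma^{j-1}}j-(1-\gamma)-\frac1L\Big)\log d-O(\log N). \tag{7}$$

Now take $L=\lfloor N\rfloor$, and note that $\log d=\frac12(N-\Lambda/j)-O(\log N)$. For (a), take $\gamma=1-1/N$ in (7) and use $\gamma^{j-1}/j\ge1/j-(1-\gamma)$. For (b), take $K=j=1$ in (7). For (c), take $K=j=1$ and $\gamma=1-1/N$ in (5) and (6).

In the excluded cases, where $n$ is bounded, $j>N$ or $d<W$, the claimed lower bounds are at most zero once the constant in $O(\log N)$ is large enough. $\Box$

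**Remark 2.** The choice $L=\lfloor N\rfloor$ uses $n^{O(\log n)}$ actions. By (7), any fixed $L\ge j$ gives polynomially many actions and lowers the bound by at most $N/(2L)$.

### 5.3 The Price of $K$ Sensors

Theorems 1(a) and 4(b) show that the worst-case price of belief-independent sensing is $\frac\gamma2\log n-O(\log\log n)$ for each discount factor. The remaining bounds combine as follows.

**Theorem 5.** *(a) Uniformly for $1\le K\le n^{1/4}$,*

$$\Pi(n,K)=\tfrac12\log(n/K)\pm O(\log\log n).$$

*(b) Let $\epsilon=\epsilon(n)$ satisfy $\epsilon/\log\log n\to\infty$ and $\epsilon/\log n\to0$. Then the least $K$ with $\Pi(n,K)\le\epsilon$ satisfies*

$$\log K=(1+o(1))\,\frac{(\log n)^2}{8\epsilon}.$$

**Proof:** Part (a) follows from Theorem 2 and Theorem 4(a) with $j=1$. For (b), take $j=\lfloor2\Lambda/N\rfloor+1$ in Theorem 4(a). Then $\Lambda/j\le N/2$, so for every $K$,

$$\Pi(n,K)\ge\frac{N}{4j}-O(\log N)\ge\frac{N^2}{8\Lambda+4N}-O(\log N).$$

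Compare this with Theorem 3, using $\log N=o(\epsilon)$ and $N=o(N^2/\epsilon)$. $\Box$

## 6 Conclusion and Future Work

We quantified the value of sending the belief to the perception unit in SPADE. Without this link, the agent loses up to half of the maximum state entropy in each step, and never more. A short command recovers half a bit of the worst-case loss per bit sent, while recovering almost all of it takes superpolynomially many sensors.

Several questions remain. For $K=n^\kappa$ with fixed $\kappa>1/4$, our bounds show that the price has order $\log n$ but do not give the exact constant. They also leave an additive error of order $\log\log n$. Finally, our examples use many actions and unstructured safe sets. It would be useful to know which structural conditions, such as the local motion of a rover on a grid, allow a few sensors to suffice.

## Appendix A Proofs of Lemmas 2 and 3

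**Proof of Lemma 2:** Let $\omega=(\xi_v)$ consist of independent unit exponential variables, and put

$$\phi(s,\omega)=\arg\min_v\ \xi_v/\Pr(v|s).$$

Given $s$, the minimizer has law $\Pr(\cdot|s)$. Given $s$ and the minimizer $v$, the minimum $\zeta$ and the variables $\xi_{v'}-\zeta\Pr(v'|s)$, $v'\ne v$, are independent unit exponentials.

Index the values of $\phi(\cdot,\omega)$ in increasing order of $\xi_v/\Pr(v)$. A value $v'$ precedes $v$ only if $\xi_{v'}<\zeta\Pr(v|s)\Pr(v')/\Pr(v)$. This has conditional probability at most $\Pr(v|s)\Pr(v')/\Pr(v)$. Summing over $v'$ gives

$$\mathbb E[\mathbf i\,|\,\mathbf s,\mathbf v]\le1+\frac{\Pr(\mathbf s|\mathbf v)}{\Pr(\mathbf s)}.$$

By Jensen's inequality,

$$\mathbb E\log\mathbf i\le I(\mathbf s;\mathbf v)+\log\Big(1+\mathbb E\frac{\Pr(\mathbf s)}{\Pr(\mathbf s|\mathbf v)}\Big)\le I(\mathbf s;\mathbf v)+\log2,$$

and (F2) gives (1). Next, $e^{\mathbf y}$ is at most $n$ and at most $1/\Pr(\mathbf s|\mathbf v)$. Hence

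$$\mathbb E[\mathbf i\,e^{\mathbf y}/n]\le1+\mathbb E[1/(n\Pr(\mathbf s))]\le2 .$$

The inequality $(\log x)_+\le x/e$ now gives (2). $\Box$

**Proof of Lemma 3:** At each history $h_{t-1}$, apply Lemma 2 to the conditional law of $(\mathbf s_t,\mathbf z_t)$, using a separate independent seed. Averaged over the seeds, the law of the process is unchanged. By (1), the information cost at time $t$ becomes $H(\mathbf z_t|\mathbf h_{t-1},\omega)\le R_t+\log(2+2N)$. Fix a value of the seeds whose total cost is at most the average. $\Box$

## Appendix B Proofs of Lemmas 4 and 5

**Proof of Lemma 4:** Independently for each inner $u$ and each $x\in[m]$, choose a uniform $y\in[d]$ and a uniform child $a$ of $u$. Put $(x,y)$ in $U_u$ and in $D_a$. We use the bound $|A|\le2e^{N^2}$, and the fact that a binomial variable $\mathbf b$ satisfies $\mathbb Ee^{\mathbf b}\le e^{2\mathbb E\mathbf b}$.

For children of the root, (i) and (ii) are immediate. For any other $a$, the size $|D_a|$ is binomial with mean $d$. It exceeds $3d$ with probability at most $e^{-d}\le e^{-W}$. If $u$ is inner and is not the parent of $a$, then $|D_a\cap U_u|$ is binomial with mean $m/(\lambda d)=1$. It exceeds $W$ with probability at most $e^{2-W}$. By a union bound, (i) and (ii) fail with probability $o(1)$.

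For (iii), fix a nonempty $X$. Given $U_u$, the size $|X\cap D_a|$ is binomial with mean $|X\cap U_u|/\lambda$ for each child $a$ of $u$. Therefore $\mathbb Ee^{g_u(X)}\le1+\lambda e^{-W}$. By independence across $u$,

$$\mathbb E\exp\Big(\sum_ug_u(X)\Big)\le\exp(|A|\lambda e^{-W})\le2 .$$

Thus (iii) fails for $X$ with probability at most $2e^{-W|X|}$. The sum of these probabilities over all nonempty $X$ is at most $2((1+e^{-W})^n-1)=o(1)$. $\Box$

**Proof of Lemma 5:** Let $\mathcal B$ be the event that none of the events in the two sums occurs. It suffices to show that $\Pr(\mathcal B)\le4/N$. Call step $i$ a *jump* if $\mathbf u_i=o$ or if $\mathbf a_i$ is not a child of $\mathbf u_i$.

*Step 1: recent jumps are unlikely on $\mathcal B$.* Suppose that step $i$ is a jump and that neither $\mathcal E_i$ nor $\mathcal G_i$ occurs. Then $\mathbf s_i$ has posterior probability at most $\rho$ and lies in $D_{\mathbf a_i}\cap U_{\mathbf u_i}$. This set is determined by $\mathbf h_i$ and has at most $W$ elements by Lemma 4(ii). The situation therefore has probability at most $W\rho$. Hence $\mathcal B$ occurs together with a jump among steps $t-j+1,\dots,t$ with probability at most $jW\rho\le1/N$.

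On the rest of $\mathcal B$, the last jump up to time $t$ occurs at some time $\sigma\le t-j$. Such a jump exists because $\mathbf u_1=o$. The actions $\mathbf a_\sigma,\dots,\mathbf a_t$ form a descending path in the tree, so $\sigma\ge t-L+1$. The following event $\mathcal F$ therefore occurs: $\mathbf u_t\ne o$, the last jump before time $t$ is at a time $\sigma\le t-j$, and none of $\mathcal E_\sigma,\dots,\mathcal E_{t-1}$ occurs. Note that $\mathcal F$ is determined by the states and observations before time $t$.

*Step 2: on $\mathcal F$, no single prior is likely.* Fix an inner node $u$ and a time $\sigma$. If $\mathcal F$ occurs with this $\sigma$ and $\mathbf u_t=u$, then $\mathbf a_\sigma,\dots,\mathbf a_{t-1}$ must be the last $t-\sigma$ nodes $\alpha_\sigma,\dots,\alpha_{t-1}$ on the path from the root to $u$.

At time $\sigma$, the state must lie in $D_{\alpha_\sigma}$, although $\mathbf u_\sigma$ is the root or is not the parent of $\alpha_\sigma$. By Lemma 4(i) and (ii), this has conditional probability at most $\max\{3/m,W/m\}=W/m$. At each time $i$ with $\sigma<i<t$, the state is uniform on $U_{\alpha_{i-1}}$ and must lie in $D_{\alpha_i}$. This has conditional probability at most $3/\lambda$. Summing over $\sigma\le t-j$ gives

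$$\Pr(\mathcal F,\ \mathbf u_t=u)\le p:=\frac{2W}m\Big(\frac3\lambda\Big)^{j-1}. \tag{8}$$

*Step 3: $K$ sensors cannot serve all these priors.* Let $Q^1,\dots,Q^K$ be the sensors used at time $t$. Condition on earlier states and observations for which $\mathcal F$ occurs, $\mathbf u_t=u$, and sensor $k$ is selected. For an output $z$, put

$$q(s)=Q^k(z|s),\qquad q(U_u)=\sum_{s\in U_u}q(s),\qquad X^{k,z}_\eta=\{s\in S:q(s)>\eta\}.$$

For $s\in U_u$, the pair $(s,z)$ has probability $q(s)/m$, and the posterior probability of $s$ is $q(s)/q(U_u)$. The output $z$ determines the action. If that action is a child $a$ of $u$, the definition of $g_u$ gives

$$\sum_{\substack{s\in D_a\\ q(s)\le\rho q(U_u)}}q(s)\le\int_0^{\rho q(U_u)}|X^{k,z}_\eta\cap D_a|\,d\eta\le\Big(\frac2\lambda+W\rho\Big)q(U_u)+\int_0^\infty g_u(X^{k,z}_\eta)\,d\eta .$$

Divide by $m$ and sum over $z$, using $\sum_zq(U_u)=m$. The conditional probability that step $t$ is not a jump and that neither $\mathcal E_t$ nor $\mathcal G_t$ occurs is then at most

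$$\frac2\lambda+W\rho+\frac1m\sum_z\int_0^\infty g_u(X^{k,z}_\eta)\,d\eta .$$

Now average over the conditioning. By (8), each pair $(u,k)$ occurs together with $\mathcal F$ with probability at most $p$. By Lemma 4(iii), the last term contributes at most

$$\frac pm\sum_{k=1}^K\sum_z\int_0^\infty W|X^{k,z}_\eta|\,d\eta=\frac{pWK|S|}m\le W^2K\Big(\frac3\lambda\Big)^j\le\frac1N .$$

Here we used $\sum_z\sum_sQ^k(z|s)=|S|=m^2/\lambda$ and the choice of $\lambda$. Each of $2/\lambda$ and $W\rho$ is also at most $1/N$. Adding the probability from Step 1 gives $\Pr(\mathcal B)\le4/N$. $\Box$
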